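# A Sharp Threshold for Global Optimality of Alternating Optimization for the Lapidoth–Pfister Mutual Information of Order Below 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha\in(0,1/2)$, the Lapidoth–Pfister mutual information is defined by a nonconvex problem, and alternating optimization (AO) can stop at a suboptimal point. We ask whether the value returned by AO can, by itself, certify optimality. On finite alphabets, we show that every fixed point with value below a threshold $\tau(\alpha)$ is the unique global minimizer. The threshold does not depend on the alphabet sizes and cannot be increased. For $\alpha\le 1/3$, we determine it in closed form through a sharp inequality between maximal correlation and Rényi divergence; for example, $\tau(1/3)=\frac12\log\frac{27}{16}$. For $1/3<\alpha<1/2$, we give a variational formula and explicit bounds. We also obtain a continuation version of AO that converges to the optimum whenever the information is below $\tau(\alpha)$, and a sharp criterion for hypercontractivity.

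## I. Introduction

The Lapidoth–Pfister mutual information (MI) [1], [2] of a pair $(X,Y)\sim p$ is
$$I_\alpha^{\mathrm{LP}}(X;Y):=\min_{q_X}\min_{q_Y}D_\alpha(p\|q_Xq_Y),\tag{1}$$
where $D_\alpha$ is the Rényi divergence. It arises in the error exponents of testing against independence.

Kamatsuka, Kazama, and Yoshida [3, Cor. 1] proposed an alternating optimization (AO) algorithm for (1). They proved global convergence for $\alpha\in[1/2,1)\cup(1,\infty)$, where the problem is convex. Tsai *et al.* [4] obtained linear rates, and Burri [5] treated quantum states. For $\alpha<1/2$, the algorithm can have suboptimal fixed points [5, Remark 3].

For these orders, (1) amounts to computing the $\ell_{1/(1-\alpha)}\to\ell_{1/\alpha}$ norm of the matrix $(p(x,y)^\alpha)$, and AO is Boyd's power method [6]. The closest earlier guarantee is due to Gautier, Hein, and Tudisco [7, Cor. 4.1]. It gives global convergence when the Birkhoff contraction ratio $\kappa$ of this matrix is less than $\alpha/(1-\alpha)$. A single zero entry in $p$ forces $\kappa=1$, however weak the dependence is. Anderson, Bakshi, and Hopkins [8] gave additive approximation algorithms for certain hypercontractive norms by other methods. Liu and Hayashi [9] characterized the optimal fixed points of Arimoto–Blahut algorithms for convex objectives. Table I lists the guarantees for AO.

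**Table I. Guarantees for the AO algorithm for (1)**

| Order | Condition | Conclusion |
|---|---|---|
| $\alpha\ge1/2$ | positive initial point | global convergence [3] |
| $\alpha<1/2$ | $\kappa<\alpha/(1-\alpha)$ | global convergence [7] |
| $\alpha<1/2$ | some iterate has value below $\tau(\alpha)$ | convergence to the unique minimizer; $\tau(\alpha)$ is best possible (**this work**) |

This paper asks how small the value returned by AO must be to guarantee, with no other knowledge of $p$, that it equals $I_\alpha^{\mathrm{LP}}(X;Y)$. Our contributions, for finite alphabets and $\alpha\in(0,1/2)$, are as follows:

- We identify the best threshold $\tau(\alpha)$ as an extremal Rényi divergence under a constraint on maximal correlation (Theorem 1).
- We solve this extremal problem over all finite alphabets for $\alpha\le1/3$. An asymmetric binary distribution with a zero entry is optimal (Theorem 2). For the remaining orders we obtain bounds only (Proposition 2).
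- We give AO algorithms that reach the optimum below the threshold. We also show that the Lapidoth–Pfister and Sibson capacities agree when the latter is below $\tau(\alpha)$ (Section IV).

## II. Preliminaries

All alphabets are finite and logarithms are natural. Letters with zero marginal probability are deleted from the alphabets of a joint distribution. Recall that $D_\alpha(P\|P')=\frac1{\alpha-1}\log\sum P^\alpha P'^{\,1-\alpha}$. Throughout, $\alpha\in(0,1/2)$ and
$$\rho:=\frac{1-\alpha}{\alpha}>1,\qquad \theta:=\frac1\rho<1 .$$

For a joint distribution $p$, called the *source*, define
$$\Phi(q_Y):=\sum_x\Big(\sum_y p(x,y)^\alpha q_Y(y)^{1-\alpha}\Big)^{1/\alpha},\qquad
\mathsf A(q_Y)(x):=\frac{\big(\sum_y p(x,y)^\alpha q_Y(y)^{1-\alpha}\big)^{1/\alpha}}{\Phi(q_Y)} .$$
Define $\mathsf B(q_X)$ in the same way as $\mathsf A$, with $X$ and $Y$ exchanged. Both maps are continuous on the closed simplices. Substitution gives the following form of Sibson's identity.

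**Proposition 1** ([1], [3, Cor. 1]). For all $q_X$ and $q_Y$,
$$D_\alpha(p\|q_Xq_Y)=-\theta\log\Phi(q_Y)+D_\alpha(\mathsf A(q_Y)\|q_X).$$
Hence $\mathsf A(q_Y)$ is the unique minimizer for fixed $q_Y$. Likewise, $\mathsf B(q_X)$ is the unique minimizer for fixed $q_X$.

The AO algorithm iterates $q_X^{(n+1)}=\mathsf A(q_Y^{(n)})$ and $q_Y^{(n+1)}=\mathsf B(q_X^{(n+1)})$.

**Definition 1.** The *value* of a pair $(q_X,q_Y)$ is $D_\alpha(p\|q_Xq_Y)$. The pair is a *fixed point* if $q_X=\mathsf A(q_Y)$ and $q_Y=\mathsf B(q_X)$. The *tilted distribution* of a fixed point is $Q\propto p^\alpha(q_Xq_Y)^{1-\alpha}$.

By Proposition 1, every global minimizer of (1) is a fixed point.

The maximal correlation $\sigma(Q)$ is the largest correlation under $Q$ between a function $f(X)$ and a function $g(Y)$. It is $0$ if $X$ or $Y$ is constant. It equals the second singular value of the conditional expectation operator [10]. We also write
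$$K:=\frac{Q}{Q_XQ_Y},\qquad \Gamma(Q):=\sum_{x,y}Q_X(x)Q_Y(y)K(x,y)^{1+\rho}\ge1,$$
so that $D_{1/\alpha}(Q\|Q_XQ_Y)=\theta\log\Gamma(Q)$.

**Definition 2.** With the infimum taken over all finite alphabets,
$$\tau(\alpha):=\inf\big\{D_{1/\alpha}(Q\|Q_XQ_Y):\ \sigma(Q)\ge\theta\big\}.$$

**Remark 1.** The binary distribution
$$Z_s:=\begin{pmatrix}0&s\\ s&1-2s\end{pmatrix}$$
has $\sigma(Z_s)=s/(1-s)$. Thus $\sigma(Z_\alpha)=\theta$, and
$$\gamma:=\Gamma(Z_\alpha)=2\alpha(1+\theta)^\rho+(1-2\alpha)(1-\theta^2)^\rho .\tag{2}$$
A uniform bit and a copy erased with probability $1-\theta^2$ also have maximal correlation $\theta$. These two examples give
$$e^{\rho\tau(\alpha)}\le\min\{\gamma,\ 1+\theta^2(2^\rho-1)\}\le2 .\tag{3}$$
For the last inequality, use $2^\rho\le1+\rho^2$ when $\rho\le3$, and $\gamma\le1+2\alpha(e-1)$ when $\rho\ge3$.

## III. The Threshold for Global Optimality

We first relate the value of a fixed point to its stability.

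**Lemma 1.** The following hold:

1. Let $Q$ be the tilted distribution of a fixed point $(q_X,q_Y)$ with value $d$. Then $Q_X=q_X$, $Q_Y=q_Y$, and
$$p(\operatorname{supp}q_X\times\operatorname{supp}q_Y)=e^{-\rho d}\,\Gamma(Q).\tag{4}$$
In particular, $d<\tau(\alpha)$ implies $\sigma(Q)<\theta$.
2. For any $Q$, the pair $(Q_X,Q_Y)$ is a fixed point for the source $p_Q:=QK^\rho/\Gamma(Q)$. Its tilted distribution is $Q$, and its value is $\theta\log\Gamma(Q)$.
3. A positive $q_Y$ belongs to a fixed point if and only if it is a critical point of $\Phi$ on the simplex. The Hessian there is negative definite if $\sigma(Q)<\theta$, and has a positive eigenvalue if $\sigma(Q)>\theta$.

*Proof.* See Appendix A. ∎

Part 3 is the familiar second-order link between hypercontractivity and maximal correlation [11], and it is a local statement. The next theorem makes it global.

**Theorem 1.** Let $\alpha\in(0,1/2)$. Then the following hold:

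1. For every source, a fixed point with value less than $\tau(\alpha)$ is the unique global minimizer of (1).
2. If some AO iterate has value less than $\tau(\alpha)$, then the iterates converge to the unique global minimizer.
3. For every $\varepsilon>0$, some source has a fixed point with value less than $\tau(\alpha)+\varepsilon$ that is not a global minimizer.

*Proof.* See Appendix B. ∎

**Theorem 2.** Let $\alpha\in(0,1/3]$. Every $Q$ with $\sigma(Q)\ge\theta$ satisfies $\Gamma(Q)\ge\Gamma(Z_\alpha)$. Consequently,
$$\tau(\alpha)=\log\frac1{1-\alpha}+\frac{\alpha}{1-\alpha}\log\left[2\alpha+(1-2\alpha)\Big(\frac{1-2\alpha}{1-\alpha}\Big)^{\frac{1-\alpha}{\alpha}}\right].\tag{5}$$
Moreover, for every $\varepsilon>0$, there is a source on $\{0,1\}^2$ for which (1) has a nonglobal local minimizer with value less than $\tau(\alpha)+\varepsilon$.

*Proof.* See Appendix C. ∎

**Proposition 2.** Let $\alpha\in(0,1/2)$ and $\beta:=2\alpha\big((1+\theta)^\rho-2\big)>0$. Then
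$$1+\theta+\frac{\theta\beta}{\theta+\beta(1-\theta)^2}\ \le\ e^{\rho\tau(\alpha)}\ \le\ \min\{\gamma,\ 1+\theta^2(2^\rho-1)\}.$$
In particular, $\tau(\alpha)>0$, and $\tau(\alpha)\to\log2$ as $\alpha\uparrow1/2$.

*Proof.* See Appendix D. ∎

The threshold also gives a functional inequality.

**Corollary 1.** Let $\alpha\in(0,1/2)$. If $D_{1/\alpha}(Q\|Q_XQ_Y)<\tau(\alpha)$, then all functions $\phi,\psi$ satisfy
$$\mathbb E_Q[\phi(X)\psi(Y)]\le\|\phi\|_{L^{1/(1-\alpha)}(Q_X)}\,\|\psi\|_{L^{1/(1-\alpha)}(Q_Y)} .$$
The constant $\tau(\alpha)$ cannot be increased.

*Proof.* We may take $\phi,\psi\ge0$ with unit norms. Put $q_X=\phi^{1/(1-\alpha)}Q_X$ and $q_Y=\psi^{1/(1-\alpha)}Q_Y$. Then
$$\sum p_Q^\alpha(q_Xq_Y)^{1-\alpha}=\Gamma(Q)^{-\alpha}\,\mathbb E_Q[\phi\psi].$$
The inequality therefore says exactly that $(Q_X,Q_Y)$ is a global minimizer for $p_Q$. This follows from Lemma 1 and Theorem 1. The sources constructed for part 3 of Theorem 1 have the form $p_Q$, which proves sharpness. ∎

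**Remark 2.** For $\alpha=1/3$, a Markov operator whose kernel satisfies $\|K\|_{L^3(Q_XQ_Y)}^3<27/16$ is a contraction from $L^{3/2}$ to $L^3$, and $27/16$ is optimal. Wang [12] proved a result in a similar spirit, deducing a spectral gap from the operator-norm bound $\|P\|_{2\to4}^4<2$.

## IV. AO Algorithms

### A. Computing the Lapidoth–Pfister MI

The pair $(p_X,\mathsf B(p_X))$ has value equal to the Sibson MI $I_\alpha^{\mathrm S}(X;Y):=\min_{q_Y}D_\alpha(p\|p_Xq_Y)$, which is at most the Shannon MI $I(X;Y)$. Theorem 1 thus gives the following.

**Corollary 2.** If $I_\alpha^{\mathrm S}(X;Y)<\tau(\alpha)$, then AO started from $(p_X,\mathsf B(p_X))$ converges to the unique global minimizer. This holds in particular if $I(X;Y)<\tau(\alpha)$.

Under the weaker assumption $I_\alpha^{\mathrm{LP}}(X;Y)<\tau(\alpha)$, a suitable initial point can be found by continuation, as in deterministic annealing [13]. Let $p_t$ be the source obtained by erasing $X$ with probability $t$. Its function $\Phi$ is
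$$\Phi_t=(1-t)\Phi+t\Phi_1,\qquad \Phi_1(q_Y)=e^{-\rho D_\alpha(p_Y\|q_Y)}.\tag{6}$$
Proposition 1 and data processing give $0<\Phi\le\Phi_1\le1$.

**Corollary 3.** Suppose that $I:=I_\alpha^{\mathrm{LP}}(X;Y)<\tau(\alpha)$, and choose an integer $N>(e^{-\rho I}-e^{-\rho\tau(\alpha)})^{-1}$. Set $q^{[N]}=p_Y$. For $j=N-1,\dots,0$, run AO on $p_{j/N}$ from $q_Y=q^{[j+1]}$, and let $q^{[j]}$ be the limit of $q_Y^{(n)}$. Then every run converges, and the last converges to the global minimizer of (1).

*Proof.* The distribution $q^{[N]}$ maximizes $\Phi_1$. If $q^{[j+1]}$ maximizes $\Phi_{(j+1)/N}$, then (6) gives
$$\Phi_{j/N}(q^{[j+1]})\ge\max\Phi_{(j+1)/N}-\frac1N\ge e^{-\rho I}-\frac1N>e^{-\rho\tau(\alpha)}.$$
By Theorem 1, the next run converges to the maximizer of $\Phi_{j/N}$. ∎

The number of stages does not depend on the alphabets. One need not know $I$ to trust the output, since a limiting value below $\tau(\alpha)$ certifies itself.

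### B. Computing the Lapidoth–Pfister Capacity

For a channel $W$, let $C_\alpha^{\mathrm S}$ and $C_\alpha^{\mathrm{LP}}$ be the maxima of the respective MI over input distributions. They agree for $\alpha\ge1/2$ [14]. For smaller orders they can differ: $I_\alpha^{\mathrm{LP}}(X;X)=\theta H_\infty(X)$ [1], so a noiseless channel has $C_\alpha^{\mathrm{LP}}=\theta C_\alpha^{\mathrm S}$.

**Corollary 4.** If $\alpha\in(0,1/2)$ and $C_\alpha^{\mathrm S}<\tau(\alpha)$, then $C_\alpha^{\mathrm{LP}}=C_\alpha^{\mathrm S}$.

*Proof.* Let $p_X$ achieve $C_\alpha^{\mathrm S}$, and put $q_Y=\mathsf B(p_X)$ for the source $p_XW$. Gallager's optimality condition [15, Thm. 5.6.5] states that $D_\alpha(W(\cdot|x)\|q_Y)=C_\alpha^{\mathrm S}$ whenever $p_X(x)>0$. Since
$$\mathsf A(q_Y)(x)\propto p_X(x)e^{-\rho D_\alpha(W(\cdot|x)\|q_Y)},$$
the pair $(p_X,q_Y)$ is a fixed point with value $C_\alpha^{\mathrm S}$. By Theorem 1, this input has $I_\alpha^{\mathrm{LP}}=C_\alpha^{\mathrm S}$. For every input, $I_\alpha^{\mathrm{LP}}\le I_\alpha^{\mathrm S}$. ∎

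For such channels, any algorithm for the Sibson capacity also computes $C_\alpha^{\mathrm{LP}}$. We do not claim that $\tau(\alpha)$ is the best constant in this corollary.

## V. Values of the Threshold and Comparison

Table II evaluates (5) and Proposition 2. Expanding (5) gives $\tau(\alpha)=(2e-3)\alpha^2+O(\alpha^3)$ as $\alpha\to0$.

**Table II. The threshold in nats**

| $\alpha$ | $0.1$ | $0.2$ | $0.25$ | $1/3$ | $0.4$ | $0.45$ |
|---|---|---|---|---|---|---|
| $\tau(\alpha)$ | $0.0231$ | $0.0912$ | $0.1431$ | $0.2616$ | $[0.386,\,0.394]$ | $[0.519,\,0.522]$ |

Formula (5) does not extend to all $\alpha<1/2$. At $\alpha=0.45$, the erasure example has $\Gamma\approx1.8924$, whereas $\gamma\approx1.8947$.

Our condition and that of [7] are incomparable. Ours allows zero entries and arbitrarily large cross ratios. On the other hand, at $\alpha=1/3$, the condition of [7] covers doubly symmetric binary sources with values up to $\frac12\log\frac74>\tau(1/3)$.

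## VI. Conclusion

For $\alpha<1/2$, a value below $\tau(\alpha)$ certifies global optimality of an AO fixed point on every finite alphabet, and no larger constant does so. We determined this constant explicitly for $\alpha\le1/3$. An explicit value for $1/3<\alpha<1/2$, and the best threshold for equality of the capacities, remain open.

## Appendix A. Proof of Lemma 1

At a fixed point, $\sum_yp^\alpha q_Y^{1-\alpha}\propto q_X^\alpha$. Hence $Q_X=q_X$, and likewise $Q_Y=q_Y$. The normalizing constant of $Q$ is $e^{(\alpha-1)d}$, so $p=e^{-\rho d}QK^\rho$ on the product of the supports. Summing gives (4). Thus $\theta\log\Gamma(Q)\le d$, and Definition 2 completes part 1.

Part 2 follows from $p_Q^\alpha(Q_XQ_Y)^{1-\alpha}=\Gamma(Q)^{-\alpha}Q$.

For part 3, differentiation gives
$$\frac{\partial\Phi}{\partial q_Y(y)}\ \propto\ \Big(\frac{\mathsf B(\mathsf A(q_Y))(y)}{q_Y(y)}\Big)^{\alpha}.$$
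This is constant in $y$ exactly at fixed points. At such a point, for $\mathbb E_Qg(Y)=0$,
$$\begin{aligned}
\frac{\Phi((1+\varepsilon g)q_Y)}{\Phi(q_Y)}
&=\mathbb E_Q\Big[\big(\mathbb E_Q[(1+\varepsilon g)^{1-\alpha}\mid X]\big)^{1/\alpha}\Big]\\
&=1-\frac{1-\alpha}2\,\varepsilon^2\Big(\mathbb E_Qg^2-\rho^2\,\mathbb E_Q\big[\mathbb E_Q[g\mid X]^2\big]\Big)+O(\varepsilon^3).
\end{aligned}$$
The maximum of $\mathbb E_Q[\mathbb E_Q[g\mid X]^2]/\mathbb E_Qg^2$ is $\sigma(Q)^2$, which proves the claim. ∎

## Appendix B. Proof of Theorem 1

*Part 1.* Every global minimizer is a fixed point. It therefore suffices to rule out two distinct fixed points with values below $\tau(\alpha)$. Suppose that two exist.

We first reduce to a connected source. Consider the bipartite graph whose edge set is $\operatorname{supp}p$. By the definitions of $\mathsf A$ and $\mathsf B$, the support of a fixed point is a union of connected components. If its value is below $\tau(\alpha)$, then $\sigma(Q)<1$, so the support is a single component. By (3) and (4), this component has probability greater than $1/2$. The two fixed points thus lie on the same component. Conditioning $p$ on it preserves both fixed points and does not increase their values. We may hence assume that the graph is connected.

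Each erased source $p_t$, $t\in[0,1]$, is then connected, so all of its fixed points are positive. Its update $H_t:=\mathsf B\circ\mathsf A$ is given by
$$H_t(q)(y)^\alpha\propto(1-t)\sum_xp(x,y)^\alpha\Big(\sum_{y'}p(x,y')^\alpha q(y')^{1-\alpha}\Big)^{\rho}+t\,p_Y(y)^\alpha\,\Phi_1(q)^{1-\alpha},$$
and is jointly continuous in $(t,q)$. Choose $c>e^{-\rho\tau(\alpha)}$ such that both fixed points satisfy $\Phi\ge c$. The set
$$\Sigma:=\{(t,q):H_t(q)=q,\ \Phi_t(q)\ge c\}$$
is compact.

By Lemma 1, each $(t,q)\in\Sigma$ is an interior critical point of $\Phi_t$ with negative definite Hessian. The implicit function theorem gives a locally unique smooth branch $q_t$ of critical points through it. Along this branch, (6) yields
$$\frac{d}{dt}\Phi_t(q_t)=\Phi_1(q_t)-\Phi(q_t)\ge0 .$$
The branch therefore remains in $\Sigma$ as $t$ increases. By compactness and local uniqueness, it extends to $t=1$. Local uniqueness also prevents two distinct branches from meeting. However, $H_1$ has only the fixed point $p_Y$, a contradiction.

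*Part 2.* By Proposition 1, $\Phi(H_0(q))\ge\Phi(q)$, with equality only if $H_0(q)=q$. By continuity, every limit point of the iterates is a fixed point, and its value is below $\tau(\alpha)$. By part 1, there is only one such point.

*Part 3.* Choose $Q$ with $\sigma(Q)\ge\theta$ and $\theta\log\Gamma(Q)<\tau(\alpha)+\varepsilon$. We first arrange that $\sigma(Q)>\theta$.

If $\sigma(Q)=\theta$, take $f,g$ with mean zero and variance one such that $\mathbb E_Q[g\mid X]=\theta f$ and $\mathbb E_Q[f\mid Y]=\theta g$. Their maxima $f_0,g_0>0$ satisfy $\theta f_0\le g_0$ and $\theta g_0\le f_0$. Since $\theta<1$, at least one inequality is strict. Mix $Q$ with a small point mass at a pair of maximizers. The derivative of the correlation of $f$ and $g$ with respect to the mixing weight is
$$\tfrac12\big[f_0(g_0-\theta f_0)+g_0(f_0-\theta g_0)\big]>0,$$
while $\Gamma$ changes continuously.

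By parts 2 and 3 of Lemma 1, $(Q_X,Q_Y)$ is now a fixed point for $p_Q$ with the required value, and it is not a minimizer. ∎

## Appendix C. Proof of Theorem 2

Let $\sigma(Q)\ge\theta$. In this appendix, expectations of functions of $(X,Y)$ are taken under $Q_XQ_Y$, and $z_\pm:=\max\{\pm z,0\}$. Replacing $K$ by $1+\frac{\theta}{\sigma(Q)}(K-1)$ does not increase $\Gamma=\mathbb EK^{1+\rho}$, by convexity. We may thus assume that $\sigma(Q)=\theta$.

The plan is to find a nonnegative weight under which $K$ has a large mean, and then to compare the law of $K$ with a two-point law. Steps 1 and 2 hold for all $\alpha<1/2$.

### Step 1: A moment inequality

Call a pair $(k,\pi)$ *admissible* if $k\ge1+\theta$, $0<\pi<1$, and some nonzero $T(X,Y)\ge0$ satisfies
$$\mathbb E[KT]\ge k\,\mathbb ET,\qquad \pi\,\mathbb ET^2\le k\,(\mathbb ET)^2 .$$
Decreasing $\pi$ preserves admissibility. For $0<l<k$, put
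$$\Psi_l(z):=z\big(z^\rho-l^\rho-\rho l^{\rho-1}(z-l)\big)\ge0\qquad(z\ge0).$$
We claim that every admissible pair satisfies
$$\Gamma\ge l^\rho+\rho l^{\rho-1}(\mathbb EK^2-l)+\frac\pi k\,\Psi_l(k).\tag{7}$$

Indeed, $(k-c)\mathbb ET\le\mathbb E[(K-c)_+T]$ for every real $c$. The Cauchy–Schwarz inequality then gives
$$\mathbb E(K-c)_+^2\ge\frac\pi k(k-c)_+^2 .$$
By Taylor's formula,
$$\Psi_l(z)\mathbf 1_{z\ge l}=\tfrac12\Psi_l''(l)(z-l)_+^2+\tfrac12\int_l^\infty\Psi_l'''(c)(z-c)_+^2\,dc.\tag{8}$$
All coefficients are nonnegative because $\rho>1$. Hence $\mathbb E\Psi_l(K)\ge(\pi/k)\Psi_l(k)$, which is (7) because $\mathbb EK=1$.

### Step 2: An admissible pair

Let $f(X),g(Y)$ be singular functions for the singular value $\theta$, with mean zero and variance one. Write $K=1+\theta fg+R$, so that $\mathbb EK^2=1+\theta^2+\|R\|_2^2$. The form $\mathbb E[R\,\phi(X)\psi(Y)]$ vanishes if $\phi\in\operatorname{span}\{1,f\}$ or $\psi\in\operatorname{span}\{1,g\}$. Its operator norm is at most $\min\{\theta,\|R\|_2\}$. Set
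$$m_f:=\mathbb Ef_+=\mathbb Ef_-,\qquad m_g:=\mathbb Eg_+=\mathbb Eg_-,\qquad m:=m_fm_g,$$
$$F_\pm:=\mathbb Ef_\pm^2,\qquad G_\pm:=\mathbb Eg_\pm^2,\qquad \omega:=\sqrt{F_+F_-G_+G_-}.$$

The functions $f_+$ and $f_-$ have the same component orthogonal to $\{1,f\}$, and its squared norm is $F_+F_--m_f^2$. The analogous statement holds for $g$. Hence $0<m\le\omega$, and
$$(F_+F_--m_f^2)(G_+G_--m_g^2)\le(\omega-m)^2 .$$
It follows that $\mathbb E[Rf_ig_j]=r(\omega-m)$ for all signs $i,j$, with a single number $r$ satisfying
$$|r|\le\theta,\qquad \mathbb EK^2\ge1+\theta^2+r^2.\tag{9}$$

Put $v:=m/\omega\in(0,1]$ and $w:=v+r(1-v)\le1$. Then
$$\mathbb E[Kf_ig_j]=\omega w+ij\,\theta F_iG_j .$$
Write $F_+G_+=\omega\lambda^2$, $F_-G_-=\omega/\lambda^2$, and $\{F_+G_-,F_-G_+\}=\{\omega u,\omega/u\}$, with $\lambda>0$ and $u\ge1$. Since $K\ge0$, the choices $i\ne j$ give
$$\theta\le\theta u\le w\le1.\tag{10}$$

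Take $T=f_+g_+/\lambda+\lambda f_-g_-$, and let $L:=\lambda+1/\lambda\ge2$. Then
$$\mathbb ET=\omega vL,\qquad \mathbb E[KT]=\omega(w+\theta)L,\qquad \mathbb ET^2=2\omega .$$
The identity $\sum_{i,j}F_iG_j=1$ reads $\omega(L^2+(u-1)^2/u)=1$. With (10), it gives
$$\omega L^2\ge\frac{4u}{(1+u)^2}\ge\frac{4\theta w}{(\theta+w)^2}.$$
Therefore the pair
$$k=\frac{\theta+w}{v},\qquad \pi=\frac{2\theta wv}{\theta+w}\tag{11}$$
is admissible. Here $k-1-\theta=(\theta+r)(1-v)/v\ge0$ by (9), and $\pi<1$ because $2\theta w<\theta+w$.

### Step 3: A sufficient condition for $\Gamma\ge\gamma$

From now on $\alpha\le1/3$, so $\rho\ge2$ and $\theta\le1/2$. Let $\Delta(z_1,z_2,z_3)$ be the second divided difference of $z^\rho$. The Hermite–Genocchi formula states that
$$\Delta(z_1,z_2,z_3)=\tfrac{\rho(\rho-1)}2\,\mathbb E(t_1z_1+t_2z_2+t_3z_3)^{\rho-2},\tag{12}$$
where $(t_1,t_2,t_3)$ is uniform on the simplex. Thus $\Delta$ is nondecreasing in each argument. If $M=\pi k+(1-\pi)l$, then
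$$\pi k^\rho+(1-\pi)l^\rho=M^\rho+\frac{\pi}{1-\pi}(k-M)^2\Delta(l,M,k).\tag{13}$$

Define
$$k_0:=1-\theta^2,\qquad M_0:=1+\theta^2,\qquad k_1:=1+\theta,$$
$$V_0:=2\theta^3(1-\theta),\qquad \Delta_0:=\Delta(k_0,M_0,k_1),\qquad \Lambda:=\frac{\theta M_0^{\rho-1}}{V_0\Delta_0}.$$
Since $2\alpha k_1+(1-2\alpha)k_0=M_0$, equations (2) and (13) give $\gamma=M_0^\rho+V_0\Delta_0$.

**Lemma 2.** Let $(k,\pi)$ be admissible, let $0\le s\le\min\{2/5,\,r^2/\theta^2\}$, and put
$$V(s):=\frac\pi{1-\pi}(k-M_0-\theta^2s)^2 .$$
If $V(s)/V_0+\Lambda s\ge1$, then $\Gamma\ge\gamma$.

*Proof.* Put $M=M_0+\theta^2s$. Then $k_0<M<k_1\le k$, and $M\le\mathbb EK^2$ by (9). Define $l$ by $M=\pi k+(1-\pi)l$. Whenever $l>0$, (7) gives $\Gamma\ge\pi k^\rho+(1-\pi)l^\rho$.

If $l<k_0$, decrease $\pi$ until $l=k_0$. The bound is then the chord of $z^\rho$ over $[k_0,k]$, evaluated at $M$. This is at least the chord over $[k_0,k_1]$ evaluated at $M_0$, which is $\gamma$.

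If $l\ge k_0$, then (13), the monotonicity of $\Delta$, and the convexity of $z^\rho$ give
$$\Gamma\ge M_0^\rho+\theta M_0^{\rho-1}s+V(s)\Delta_0=\gamma+V_0\Delta_0\Big(\frac{V(s)}{V_0}+\Lambda s-1\Big)\ge\gamma.\qquad∎$$

**Lemma 3.** For $0<\theta\le1/2$,
$$(1-\theta)\Lambda\ge J:=\tfrac23+\tfrac32\theta+4\theta^2 .$$

*Proof.* Put $\eta:=1-2\theta\ge0$ and $\xi:=\eta\big((1-\theta)t_3-2\theta t_1\big)/M_0\le1$. By (12) and $1+z\le e^z$,
$$\Delta_0\le\frac{1-\theta}{2\theta^2}M_0^{\rho-2}\,\mathbb Ee^\xi,\qquad\text{so}\qquad \Lambda\ge\frac{M_0}{(1-\theta)^2\,\mathbb Ee^\xi}.$$
Using $\mathbb Et_i=1/3$, $\mathbb Et_i^2=1/6$, and $\mathbb Et_1t_3=1/12$, we get
$$\mathbb E\xi=\frac{\eta(1-3\theta)}{3M_0},\qquad \mathbb E\xi^2=\frac{\eta^2(1-4\theta+7\theta^2)}{6M_0^2}\le\frac{\eta^2}{6M_0}.$$
Since $e^\xi\le1+\xi+\frac34\xi^2$ for $\xi\le1$, it follows that $24M_0\,\mathbb Ee^\xi\le35-52\theta+84\theta^2$. The claim now follows from the identity
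$$\begin{aligned}
&144M_0^2-6J(1-\theta)(35-52\theta+84\theta^2)\\
&\quad=4\eta^5+73\theta\eta^4+111\theta^2\eta^3+434\theta^3\eta^2+56\theta^4\eta+240\theta^5\ \ge0.\qquad∎
\end{aligned}$$

### Step 4: Verification of the condition

*Case 1: $r\ge0$.* Use (11) with $s=0$. Since $w\ge v$,
$$\frac{V(0)}{V_0}\ge\frac{(1-\theta v)^2}{(1-\theta)(\theta+v-2\theta v^2)}.$$
The numerator minus the denominator equals
$$(1-v)\big[(1-\theta)(1-2\theta)+\theta(2-\theta)(1-v)\big]\ge0,$$
so Lemma 2 applies.

*Case 2: $r=-\theta\zeta$ with $0<\zeta\le\sqrt{2/5}$.* Use (11) with $s=\zeta^2$. By (10), $\theta\le w\le v$, so $\delta:=(1-v)/(1-\theta)\in[0,1]$. Substitution gives $V(s)/V_0=P^2/D$, where
$$\begin{aligned}
P&=1+(\theta-\zeta)\delta-\Big(\frac\theta{1-\theta}-\theta\delta\Big)\zeta^2,\\
D&=\frac{v+\theta v/w-2\theta v^2}{1-\theta}=1-(1-4\theta)\delta-2\theta(1-\theta)\delta^2+\frac{\theta^2\zeta\delta}{w}>0 .
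\end{aligned}$$
Since $P^2/D\ge2P-D$, it suffices to show that $\Xi:=2P-D-1+\Lambda\zeta^2$ is nonnegative. Explicitly,
$$\Xi=(1-2\theta)\delta+2\theta(1-\theta)\delta^2-\Big(2+\frac{\theta^2}w\Big)\zeta\delta+\Big(\Lambda-\frac{2\theta}{1-\theta}+2\theta\delta\Big)\zeta^2 .$$

We use two estimates. First, $(w-\theta)(1-w)\ge0$ and $1-w=(1+\theta\zeta)(1-\theta)\delta\le\delta$ give $\theta/w\le\theta+\delta$. Second, $1\ge2\zeta-\frac23\zeta^2$ for $\zeta\le\sqrt{2/5}$, which we apply to the term $(1-2\theta)\delta$. This gives
$$\Xi\ge2\theta(1-\theta)\delta^2-\theta(4+\theta+\delta)\zeta\delta+\Big(\Lambda-\frac{2\theta}{1-\theta}-\frac23(1-5\theta)\delta\Big)\zeta^2 .$$
Completing the square in the first two terms and using Lemma 3,
$$\frac{1-\theta}{\zeta^2}\,\Xi\ge J-2\theta-\frac23(1-\theta)(1-5\theta)\delta-\frac{\theta(4+\theta+\delta)^2}8 .$$
The right side is concave in $\delta$. Its values at $\delta=0$ and $\delta=1$ are, respectively,
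$$\tfrac23-\tfrac52\theta+3\theta^2-\tfrac18\theta^3\ \ge\ \tfrac23-\tfrac52\theta(1-\theta)>0,\qquad \tfrac{\theta}{24}(9-14\theta-3\theta^2)>0 .$$
Thus $\Xi\ge0$, and Lemma 2 applies.

*Case 3: $r<-\theta\sqrt{2/5}$.* Here we take $s=2/5$ and use other weights $T$. Let $a:=\max\{F_+,F_-,G_+,G_-\}$. By exchanging $X$ and $Y$, or negating both $f$ and $g$, we may assume that $a=F_+$. Put
$$h:=\sqrt{2\theta},\qquad k_*:=M_0+h(1-\theta^2)\ge k_1 .$$
We first find an admissible pair with
$$V(0)\ge\frac{V_0}{1+h}.\tag{14}$$

Suppose that $\theta a/m\ge k_*$. Take $T=f_+g_+$. Then $\mathbb ET=m$, $\mathbb ET^2\le a^2$, and $\mathbb E[KT]\ge\mathbb E[Kf_+g]=\theta a$. Hence $k=\theta a/m$ and $\pi=\theta^2/k$ are admissible. The resulting $V(0)=\theta^2(k-M_0)^2/(k-\theta^2)$ increases with $k$. Therefore
$$\frac{V(0)}{V_0}\ge\frac{(1-\theta)(1+\theta)^2}{1+h(1-\theta^2)}\ge\frac1{1+h}.$$

Suppose instead that $\theta a/m<k_*$. Take $T=(f+g)(\mathbf 1_{f>0}-\mathbf 1_{g\le0})\ge0$. The singular-function equations give
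$$\mathbb ET=m_f+m_g\ge2\sqrt m,\qquad \mathbb E[KT]=(1+\theta)\,\mathbb ET .$$
Moreover,
$$\mathbb ET^2=F_+Q_Y(g>0)+F_-Q_Y(g\le0)+G_+Q_X(f>0)+G_-Q_X(f\le0)+4m\le2a+4m .$$
Hence $k=k_1$ and $\pi=2\theta(1+\theta)/(k_*+2\theta)$ are admissible. Here
$$\frac{\pi}{1-\pi}=\frac{2\theta}{(1-\theta)(1+h)},$$
so (14) holds with equality.

For either pair, $k-M_0\ge\theta(1-\theta)$. Therefore
$$\frac{V(2/5)}{V_0}\ge\frac1{1+h}\Big(1-\frac{4\theta}{5(1-\theta)}\Big).$$
By Lemma 3, the condition of Lemma 2 holds if $(1+h)J-2\theta-\frac52h(1-\theta)\ge0$. With $\theta=h^2/2$, this expression equals
$$\Big(h-\frac12\Big)^2\Big(h^3+2h^2+\frac{15}4h\Big)+\Big(3h^2-\frac{133}{48}h+\frac23\Big).$$
It is positive because $(133/48)^2<8$.

Thus $\Gamma\ge\gamma$ in all three cases. Together with Remark 1, this proves (5).

### Step 5: Nonglobal local minimizers

Take $Q=Z_s$ with $s$ slightly larger than $\alpha$, and let $p=p_Q$. This source is symmetric and connected, with $p(0,0)=0$. By Lemma 1, it has a fixed point with $q_X=q_Y$ and value below $\tau(\alpha)+\varepsilon$ that is not a minimizer.

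There is no other fixed point with $q_X=q_Y$. Indeed, the ratio $z=q_X(0)/q_X(1)$ of such a point must solve
$$z+\big(p(1,1)/p(0,1)\big)^\alpha z^\alpha=1,$$
whose left side is increasing. A global minimizer $(q,q')$ therefore has $q\ne q'$, and $(q',q)$ is a second one. Both are positive. They are isolated because $\Phi$ is analytic and nonconstant on the open one-dimensional simplex.

Multiply $p(0,1)^\alpha$ by $1+\nu$ for small $\nu>0$. Renormalizing $p$ only adds a constant $O(\nu)$ to the objective, so we may ignore it. Consider the maxima of $\sum p^\alpha(q_Xq_Y)^{1-\alpha}$ over small disjoint closed neighborhoods of the two minimizers. They are attained in the interiors, and they increase by
$$\nu\,p(0,1)^\alpha\big(q(0)q'(1)\big)^{1-\alpha}+o(\nu)\qquad\text{and}\qquad \nu\,p(0,1)^\alpha\big(q'(0)q(1)\big)^{1-\alpha}+o(\nu).$$
These differ because $q\ne q'$. We obtain two local minimizers with different values, both below $\tau(\alpha)+\varepsilon$. ∎

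## Appendix D. Proof of Proposition 2

The upper bound is (3). For the lower bound, apply (7) with $l=1$ and the pair (11). Put $\zeta:=r_-/\theta\in[0,1]$. By (10),
$$\frac\pi k\ge\frac{2\theta v^2}{(1+\theta)^2},\qquad v(k-1)=\theta+r(1-v)\ge\theta\big(1-(1-\theta)\zeta\big).$$
The second inequality uses $v\ge w\ge\theta$ when $r<0$. By (8), $\Psi_1(z)/(z-1)^2$ is nondecreasing for $z>1$. Since $k\ge1+\theta$, we obtain from (7) and (9) that
$$\Gamma\ge1+\theta+\theta\zeta^2+\beta\big(1-(1-\theta)\zeta\big)^2 .$$
Minimizing over $\zeta\in\mathbb R$ gives the stated bound. ∎
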